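\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks,hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\Coin}{\proc{Coin}}
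\newcommand{\Die}{\proc{Die}}
\newcommand{\Geom}{\proc{Geom}}
\newcommand{\Thin}{\proc{Thin}}
\newcommand{\Normal}{\proc{Normal}}
\newcommand{\Flip}{\proc{Flip}}

\title{Extended One-Liners from a Single Uniform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give explicit transformations of one uniform, built from finitely many elementary
  operations, whose laws are exactly Gamma$(a,1)$, Poisson$(\lambda)$, and Binomial$(N,p)$ for all
  parameter values. The best previous constructions use three uniforms, and one is optimal.
  Allowing arbitrary real constants, we also determine the least number of uniforms for every
  family on $\R^d$ that has an extended one-liner. On the real line, one always suffices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A loop-free generator for a family of distributions $\{P_\theta\}_{\theta\in\Theta}$,
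$\Theta\subseteq\R^m$, is a fixed formula $T$ with
\[
  T(U_1,\ldots,U_k;\theta)\sim P_\theta\qquad\text{for all }\theta\in\Theta,
\]
where the $U_i$ are independent $\Unif(0,1)$ variates. The number $k$ is a basic measure of its
cost: for instance, it is the dimension that each sample adds to a quasi-Monte Carlo integral.
Inversion achieves $k=1$ on the real line, but few quantile functions have a closed form. This
paper asks how small $k$ can be when $T$ must be elementary.

We work in Devroye's model~\cite{Devroye1996,Devroye2006}, in the form used by
Greaves~\cite{Greaves}. An \emph{expression} is a finite directed acyclic graph that starts from
its inputs and real constants and applies, in exact arithmetic, operations from
\[
  \mathcal F=\{+,-,\times,/,\bmod,\operatorname{round},|\cdot|,\sign,
  \lfloor\cdot\rfloor,\lceil\cdot\rceil,\sin,\cos,\exp,\log,\tan,\arctan\}.
\]
A generator $T$ that is an expression is an \emph{extended one-liner}, and a family that has one
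with at most $k$ uniforms is \emph{$k$-simple}. Powers and indicators of inequalities are
expressions, and hence so is any loop-free program with branches. To keep unused branches harmless,
we replace $1/x$ by $1/(x+\1_{\{x=0\}})$ and $\log x$ by $\log(|x|+\1_{\{x=0\}})$.

The Box--Muller formula makes the normal law 2-simple, and there are similar two-uniform formulas
for the Student and stable families. Devroye asked whether the gamma and Poisson families are
$k$-simple for any $k$. Greaves settled this, first for gamma shapes below
one~\cite{GreavesBelowOne} and then in general, by proving that the gamma, Poisson, and binomial
families are 3-simple~\cite{Greaves}. Devroye~\cite{Devroye2026} gave a conceptually simpler gamma
generator and a loop-free method for log-concave densities, without lowering the number of uniforms.
We know of no earlier bound below three for any of the three families, or below two for the normal.

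Here we show that the gamma, Poisson, and binomial families are 1-simple
(Theorems~\ref{thm:gamma}, \ref{thm:poisson}, and~\ref{thm:binomial}), as is the normal law. The
generators are explicit and need only rational constants, since $e=\exp1$ and $\pi=4\arctan1$.
A single uniform can pay for any fixed number of discrete random choices and still leave a uniform
behind. The difficulty is that an acceptance test looks at a continuous proposal, and so uses the
uniform up. We overcome this with an exact test that only looks at a random grid cell containing
the proposal. For gamma shapes $a\geq1$ and for the two discrete families, we apply the test to
Greaves's weights and envelopes. For the normal law and for $a<1$ we build other envelopes.

We then show that the phenomenon is general. \emph{Every} $k$-simple family on $\R$ is 1-simple,
and on $\R^d$ the least number of uniforms is determined by the Hausdorff dimensions of the laws
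(Theorem~\ref{thm:general}). Unlike the explicit generators, this result uses real constants that
encode infinite tables, which the model permits.

Our notation is as follows. The law $\Gam(a)$ has density $x^{a-1}e^{-x}/\Gamma(a)$ on $x>0$;
a scale parameter costs one more multiplication. The laws $\Pois(\lambda)$ and $\Bin(N,p)$ give
the integer $k$ mass $e^{-\lambda}\lambda^k/k!$ and $\binom Nkp^k(1-p)^{N-k}$. We write $Z$ for a
standard normal variable and $\phi$ for its density. Events of probability zero are ignored.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Recycling}
\label{sec:recycling}

Each algorithm has one register $U$, initially $\Unif(0,1)$, which it shares with its subroutines.
A \emph{draw} partitions $[0,1)$ into countably many intervals, reports which of them contains $U$,
and updates $U$ by stretching that interval affinely onto $[0,1)$. This is the classical recycling
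of uniforms~\cite[Section~II.3.7]{Devroye1986}. Three draws occur repeatedly:
\[
  \begin{array}{lll}
    \Coin(p):&B=\1_{\{U<p\}},&U\gets U/p\text{ if }B=1,\text{ else }U\gets(U-p)/(1-p),\\[1mm]
    \Die(n):&J=\lfloor nU\rfloor,&U\gets nU-J,\\[1mm]
    \Geom():&G=-\lfloor\log_2U\rfloor,&U\gets2^GU-1.
  \end{array}
\]
Here $\Pp(G=n)=2^{-n}$ for $n\geq1$. Given the reported interval, the updated register is uniform.
Our partitions depend only on the parameters and on earlier outcomes. By induction, the outcomes
therefore have the same joint law as if every draw had its own uniform, and $U$ remains uniform and
independent of all of them.

For a bounded interval $I$ of length $|I|>0$, write $I(v)=\inf I+|I|v$. A random interval $I$
\emph{represents} a law if $I(V)$ has that law for an independent $V\sim\Unif(0,1)$. We carry
continuous variables as intervals computed from draws, and select the output point $I(U)$ at the end.

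\subsection{Acceptance-Complement on Intervals}

The acceptance-complement method of Kronmal and Peterson~\cite{KronmalPeterson1981} makes a single
proposal. Suppose that accepted proposals have subprobability density $p-r$, where $p$ is the
target density and $r\geq0$. Then failure has probability $\int r$, so returning a variate with
density proportional to $r$ on failure produces the density $p$. The next algorithm carries out
the acceptance test with three draws, without selecting the proposal.

\begin{algorithm}[H]
  \caption{$\Thin(A,L,I)$: acceptance test on an interval}
  \label{alg:thin}
  \begin{algorithmic}[1]
    \Require a compact interval $I$, a number $L>0$, and an $L$-Lipschitz function $A:I\to[0,1]$
    \State $m\gets\lceil2L|I|\rceil$, $G\gets\Geom()$, $J\gets\Die(m2^G)$
    \State $y_n\gets I\bigl(\lfloor2^{n-G}J\rfloor/(m2^n)\bigr)$ for $n\in\{0,G-1,G\}$
    \State $\varepsilon\gets\1_{\{A(y_0)>1/2\}}$
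    \State $b_n\gets\bigl(|A(y_n)-\varepsilon|-2^{-n-1}\bigr)_+$ for $n\in\{G-1,G\}$
    \State $B\gets\bigl|\varepsilon-\Coin\bigl(2^G(b_G-b_{G-1})\bigr)\bigr|$
    \State \textbf{return} $B$ and $I'=[\,y_G,\ y_G+|I|/(m2^G)\,]$
  \end{algorithmic}
\end{algorithm}

\begin{lemma}[Interval thinning]\label{lem:thin}
  The argument of $\Coin$ in Algorithm~\ref{alg:thin} lies in $[0,1]$. If $Y=I'(V)$ for an
  independent uniform $V$, then $Y$ is uniform on $I$ and
  \[
    \Pp(B=1\mid Y)=A(Y).
  \]
\end{lemma}

\begin{proof}
  Given $G$, the interval $I'$ is a uniformly chosen cell of the partition of $I$ into $m2^G$
  equal cells. Hence $Y$ is uniform on $I$ and independent of $G$. For every $n\geq0$, let $y_n$ be
  the left endpoint of the cell containing $Y$ in the partition into $m2^n$ cells, and define
  $\varepsilon$ and $b_n$ by the formulas in lines 3 and 4. These are functions of $Y$ alone, and
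  they agree with the values that the algorithm computes.

  Fix $Y$ and put $H=|A-\varepsilon|$, which is $A$ if $\varepsilon=0$ and $1-A$ otherwise. Then
  $H(y_0)\leq1/2$, so $b_0=0$. For $n\geq1$,
  \[
    |H(y_n)-H(y_{n-1})|\leq\frac{L|I|}{m2^n}\leq2^{-n-1}.
  \]
  Thus $H(y_n)-2^{-n-1}$ exceeds $H(y_{n-1})-2^{-n}$ by an amount in $[0,2^{-n}]$. Taking positive
  parts gives $0\leq b_n-b_{n-1}\leq2^{-n}$, which is the first claim. Given $Y$, the coin shows 1
  with probability
  \[
    \sum_{n\geq1}2^{-n}\cdot2^n(b_n-b_{n-1})=\lim_{n\to\infty}b_n=H(Y).
  \]
  For either value of $\varepsilon$, this gives $\Pp(B=1\mid Y)=A(Y)$.
\end{proof}

Randomizing a telescoping series to remove a discretization bias is an idea of
McLeish~\cite{McLeish2011} and Rhee and Glynn~\cite{RheeGlynn2015}. For the use of monotone
approximations to simulate coins, see~\cite{Latuszynski2011}. The features needed here are that the
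estimate stays in $[0,1]$, takes three evaluations of $A$, and is constant on the returned cell.

If $I$ is random and represents a density $q$, we apply the lemma conditionally on the earlier
draws. Then $I'$ also represents $q$, and $I'(V)$ has subprobability density $qA$ on $\{B=1\}$.

\subsection{Normal Intervals}

Let $f=2\phi$ be the half-normal density on $[0,\infty)$. Put $q_0=1/3$ and $q_j=2\cdot4^{-j}$ for
$j\geq1$, and define
\[
  A_j(x)=\frac{f(x)-f(1)\1_{\{j=0\}}}{q_j},\qquad j\leq x\leq j+1.
\]

\begin{algorithm}[H]
  \caption{$\Normal()$: an interval representing $N(0,1)$}
  \label{alg:normal}
  \begin{algorithmic}[1]
    \State $J\gets\Coin(2/3)\cdot\lceil\Geom()/2\rceil$
    \State $(B,I)\gets\Thin(A_J,J+2,[J,J+1])$
    \State \textbf{if} $B=0$ \textbf{then} $I\gets[0,1]$
    \State \textbf{return} $I$ \textbf{if} $\Coin(1/2)=1$, \textbf{else} $-I$
  \end{algorithmic}
\end{algorithm}

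\begin{lemma}[Normal]\label{lem:normal}
  The interval returned by Algorithm~\ref{alg:normal} represents $N(0,1)$. In particular, the
  normal law is 1-simple.
\end{lemma}

\begin{proof}
  We have $f(0)<0.80$ and $0.48<f(1)<0.49$, so $f(0)-f(1)<q_0$ and $f(1)<q_1$. Also
  $f(j+1)/f(j)\leq e^{-3/2}<1/4$ for $j\geq1$. Since $f$ decreases, $0\leq A_j\leq1$ for all $j$.
  Moreover, $|A_j'(x)|=xf(x)/q_j$ is at most $3f(1)<2$ for $j=0$ and at most $j+1$ otherwise.
  Hence Lemma~\ref{lem:thin} applies.

  Since $\Pp(J=j)=q_j$, the accepted subprobability density is $f-f(1)\1_{[0,1]}$. Line 3 supplies
  the complement, and line 4 attaches a random sign.
\end{proof}

\subsection{Random Weights}

For an $L$-Lipschitz function $w:\R\to[0,1]$, let $\Flip(w,L)$ be the bit returned by
$\Thin(w,L,\Normal())$. By Lemmas~\ref{lem:thin} and~\ref{lem:normal}, given all earlier draws,
\begin{equation}\label{eq:flip}
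  \Pp\{\Flip(w,L)=1\}=\E w(Z).
\end{equation}
We use this with the weights by which Greaves avoids evaluating the gamma function. Write
$\chi(t)=(\sin t)/t$. For $0<x<1$, $y=1-x$, and $0<t<\pi$, put
\begin{align*}
  \Psi(t)&=1-t\cot t-\log\chi(t)-t^2/2,\\
  \Psi_x(t)&=-\log\chi(t)+x\log\chi(xt)+y\log\chi(yt)-xyt^2/2.
\end{align*}
Both functions are taken to be $0$ at $t=0$ and $+\infty$ for $t\geq\pi$. For real $b\geq1$, and
for integers $0<k<N$ with $x=k/N$, define
\[
  \omega_b(z)=e^{-b\Psi(|z|/\sqrt b)},\qquad
  \omega_{N,k}(z)=e^{-N\Psi_x(|z|/\sqrt{Nxy})},\qquad
  \kappa_b=\frac{e^bb^{1/2-b}}{\sqrt{2\pi}}.
\]
By~\cite[Lemmas~3 and~4]{Greaves}, which rest on Hankel's integral and an integral of Mallows, both
weights take values in $[0,1]$, and
\begin{equation}\label{eq:weights}
  \E\omega_b(Z)=\frac1{\kappa_b\Gamma(b)},\qquad
  \E\omega_{N,k}(Z)=\sqrt{2\pi Nxy}\,\binom Nkx^ky^{N-k}.
\end{equation}
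We also need Lipschitz constants. Crude ones suffice, because $L$ does not affect the number of
operations in $\Thin$.

\begin{lemma}[Weight regularity]\label{lem:weights}
  On $\R$, the function $\omega_b$ is $80\sqrt b$-Lipschitz and $\omega_{N,k}$ is $3N^2$-Lipschitz.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:weights}.
\end{proof}

\section{Gamma Extended One-Liner}
\label{sec:gamma}

First let $a\geq1$. We use the change of variables of Marsaglia and Tsang~\cite{MarsagliaTsang2000},
\[
  d=a-\frac13,\qquad c=\frac1{3\sqrt d},\qquad h(x)=d(1+cx)^3.
\]
Under it, $h(X)\sim\Gam(a)$ when $X$ has density $g_a/\Gamma(a)$, where
\[
  g_a(x)=d^{a-1/2}(1+cx)^{3d}e^{-d(1+cx)^3}\quad\text{for }x>-1/c,
\]
and $g_a(x)=0$ otherwise. With Greaves's triangular complement $r_a$, set
\[
  \delta_a=\frac13+\Bigl(a-\frac12\Bigr)\log\frac da,\qquad
  r_a(x)=\frac65(1-e^{-\delta_a})g_a(0)\Bigl(1-\frac{|x|}2\Bigr)_+,\qquad
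  \alpha_a=\kappa_a\frac{g_a-r_a}{\phi}.
\]
Greaves proves~\cite[Lemma~13, and Lemma~5 with $z=0$]{Greaves} that
\begin{equation}\label{eq:gamma-envelope}
  0<\delta_a\leq\frac2{15},\qquad 0\leq\alpha_a(x)\leq1\quad(x\in\R).
\end{equation}
The density proportional to $r_a$ has quantile function
$\tau(v)=2\sign(2v-1)\bigl(1-\sqrt{1-|2v-1|}\bigr)$.

For $0<a<1$, the usual reduction to shape $a+1$ multiplies by a power of a second uniform, which we
do not have. Instead we split the half-line at 1 and use the coordinate $y=x^a$ on the left, as in
the rejection method of Ahrens and Dieter~\cite{AhrensDieter1974}. Define
\begin{align*}
  \beta_0(y)&=\frac{\kappa_{a+1}}{1-a}\bigl(e^{-y^{1/a}}-e^{-y}\bigr),&&0\leq y\leq1,\\
  \beta_j(x)&=\kappa_{a+1}2^jx^{a-1}e^{-x},&&j\leq x\leq j+1,\quad j\geq1.
\end{align*}

\begin{lemma}[Gamma acceptance functions]\label{lem:gamma}
  For $a\geq1$, the function $\alpha_a$ is $10\sqrt a$-Lipschitz on $\R$. For $0<a<1$, every
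  $\beta_j$ takes values in $[0,1]$ and is $2/(a-a^2)$-Lipschitz on $[j,j+1]$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:gamma}.
\end{proof}

\begin{algorithm}[H]
  \caption{$\Gam(a)$ from one uniform}
  \label{alg:gamma}
  \begin{algorithmic}[1]
    \Require $a>0$ and $U\sim\Unif(0,1)$
    \If{$a\geq1$}
      \State $(B,I)\gets\Thin(\alpha_a,10\sqrt a,\Normal())$
      \State $B'\gets\Flip(\omega_a,80\sqrt a)$
      \State \textbf{return} $h(I(U))$ \textbf{if} $BB'=1$, \textbf{else} $h(\tau(U))$
    \EndIf
    \State $J\gets\Coin(a)\cdot\Geom()$
    \State $(B,I)\gets\Thin(\beta_J,2/(a-a^2),[J,J+1])$
    \State $B'\gets\Flip(\omega_{a+1},80\sqrt{a+1})$
    \State \textbf{if} $BB'=0$ \textbf{then return} $\{-\log(1-(1-e^{-1})U)\}^{1/a}$
    \State \textbf{return} $I(U)^{1/a}$ \textbf{if} $J=0$, \textbf{else} $I(U)$
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Gamma]\label{thm:gamma}
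  The output of Algorithm~\ref{alg:gamma} has law $\Gam(a)$ for all $a>0$. Hence the gamma family
  is 1-simple.
\end{theorem}

\begin{proof}
  All calls to $\Thin$ are valid by \eqref{eq:gamma-envelope} and Lemmas~\ref{lem:weights}
  and~\ref{lem:gamma}. The bit $B'$ is independent of the draws that precede its call to $\Flip$,
  and the final value of $U$ is uniform and independent of all draws.

  Let $a\geq1$. By \eqref{eq:flip} and \eqref{eq:weights}, on $\{BB'=1\}$ the point $I(U)$ has
  subprobability density
  \[
    \phi\,\alpha_a\cdot\frac1{\kappa_a\Gamma(a)}=\frac{g_a-r_a}{\Gamma(a)}.
  \]
  On $\{BB'=0\}$, the point $\tau(U)$ has density proportional to $r_a$. So the argument of $h$
  has density $g_a/\Gamma(a)$, as required.

  Let $a<1$. Now $\Pp(J=0)=1-a$, $\Pp(J=j)=a2^{-j}$ for $j\geq1$, and
  $\Pp(B'=1)=1/\{\kappa_{a+1}\Gamma(a+1)\}$. On $\{BB'=1\}$ the point $I(U)$ therefore has
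  subprobability density
  \[
    \frac{e^{-y^{1/a}}-e^{-y}}{\Gamma(a+1)}\quad\text{at }y\in(0,1),\qquad
    \frac{x^{a-1}e^{-x}}{\Gamma(a)}\quad\text{at }x>1.
  \]
  If $X\sim\Gam(a)$, then $X^a$ has density $e^{-y^{1/a}}/\Gamma(a+1)$. Thus no mass is missing on
  $(1,\infty)$, and the mass missing on $(0,1)$ has density proportional to $e^{-y}$ in the
  coordinate $y=x^a$. Line 8 samples this complement by inversion.
\end{proof}

\section{Discrete Extended One-Liners}
\label{sec:discrete}

We now give a one-uniform form of Greaves's discrete repair scheme~\cite[Proposition~8]{Greaves}.
Split the support of a probability mass function $(\pi_k)$ into a nonempty finite set $S$ and a
remainder $K$. Let $\rho$ be an increasing bijection of $\R$, assign distinct integers $j(k)$ to
the points $k\in K$, and put $I_k=[\rho(j(k)),\rho(j(k)+1)]$. Suppose that for each $k\in K$ there
are a number $M(k)$ and an $L_k$-Lipschitz function $w_k:\R\to[0,1]$ with
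\begin{equation}\label{eq:discrete}
  \pi_k=M(k)\,\E w_k(Z),\qquad M(k)\leq|I_k|\inf_{z\in I_k}\phi(z).
\end{equation}

\begin{algorithm}[H]
  \caption{The law $(\pi_k)$ from one uniform}
  \label{alg:discrete}
  \begin{algorithmic}[1]
    \Require data satisfying \eqref{eq:discrete}, and $U\sim\Unif(0,1)$
    \State $I\gets\Normal()$
    \State $z\gets I(U)$, $J\gets\lfloor\rho^{-1}(z)\rfloor$, $I\gets I\cap[\rho(J),\rho(J+1)]$,
      $U\gets(z-\inf I)/|I|$
    \If{$J=j(k)$ for some $k\in K$}
      \State $(B,I')\gets\Thin\bigl(M(k)/(|I_k|\phi(\cdot)),\ \max_{x\in I}|x|,\ I\bigr)$
      \State $B'\gets\Flip(w_k,L_k)$
      \State \textbf{if} $BB'=1$ \textbf{then return} $k$
    \EndIf
    \State \textbf{return} the $U$-quantile of the law proportional to $(\pi_k)_{k\in S}$
  \end{algorithmic}
\end{algorithm}

\begin{proposition}[Discrete repair with one uniform]\label{prop:discrete}
  The output of Algorithm~\ref{alg:discrete} has probability mass function $(\pi_k)$.
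\end{proposition}

\begin{proof}
  The points $\rho(j)$, $j\in\Z$, cut $I$ into intervals, and $z$ is not used after line 2. So that
  line is a draw in the sense of Section~\ref{sec:recycling}, with outcome $J$. It leaves the value
  $I(U)$ unchanged, so the new interval still represents $N(0,1)$.

  In line 4 we have $I\subseteq I_k$. The function $A=M(k)/(|I_k|\phi)$ is at most 1 there by
  \eqref{eq:discrete}, and $A'(x)=xA(x)$, so the call to $\Thin$ is valid. A given $k\in K$ is
  returned with probability
  \[
    \int_{I_k}\phi(x)\frac{M(k)}{|I_k|\phi(x)}\,dx\cdot\E w_k(Z)=\pi_k.
  \]
  The last line is therefore reached with probability $\sum_{k\in S}\pi_k$, and it divides this
  mass in the correct proportions.
\end{proof}

In both applications below, $\rho$, $S$, and $M$ are those of Greaves, and $\rho^{-1}$ is piecewise
linear or quadratic. The set $S$ consists of at most five consecutive integers, and the ratios
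$\pi_{k+1}/\pi_k$ are rational in $k$ and the parameters. The last line then takes at most four
comparisons. Once we specify how to recover $k$ from $J$, the whole algorithm is an expression.

\subsection{Poisson}

For $\lambda>0$, let $s=\max\{0,\lfloor\lambda\rfloor-1\}$, $S=\{s,s+1,s+2\}$, and
\[
  \rho(u)=\begin{cases}(u-\lambda)/\sqrt\lambda,&u\leq\lambda,\\
    2(\sqrt u-\sqrt\lambda),&u\geq\lambda,\end{cases}
  \qquad
  j(k)=\begin{cases}k+1,&0\leq k<s,\\k-1,&k>s+2.\end{cases}
\]
Thus line 3 finds $k=J-1$ if $1\leq J\leq s$, finds $k=J+1$ if $J\geq s+2$, and fails otherwise.
Put $M(0)=e^{-\lambda}$, $w_0\equiv1$, $L_0=1$, and, for $k\geq1$,
\[
  M(k)=\frac{e^{-\lambda}(e\lambda/k)^k}{\sqrt{2\pi k}},\qquad w_k=\omega_k,\qquad L_k=80\sqrt k.
\]

\begin{theorem}[Poisson]\label{thm:poisson}
  With these data, the output of Algorithm~\ref{alg:discrete} has law $\Pois(\lambda)$ for all
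  $\lambda>0$. Hence the Poisson family is 1-simple.
\end{theorem}

\begin{proof}
  By \eqref{eq:weights}, $\E\omega_k(Z)=\sqrt{2\pi k}\,(k/e)^k/k!$, which gives the equality in
  \eqref{eq:discrete}. The inequality in \eqref{eq:discrete}, for all $k\geq0$ outside $S$,
  is~\cite[Lemma~14]{Greaves}. Lemma~\ref{lem:weights} gives the Lipschitz constants, so
  Proposition~\ref{prop:discrete} applies.
\end{proof}

\subsection{Binomial}

For $p\in\{0,1\}$, return $Np$. Otherwise put $q=1-p$,
\[
  s=\max\{0,\min\{N-4,\lfloor Np\rfloor-2\}\},\qquad t=\min\{N,s+4\},\qquad S=\{s,\ldots,t\},
\]
and
\[
  \rho(u)=\begin{cases}2(\sqrt{Nq}-\sqrt{N-u})/\sqrt p,&u\leq Np,\\
    2(\sqrt u-\sqrt{Np})/\sqrt q,&u\geq Np,\end{cases}
  \qquad
  j(k)=\begin{cases}k+1,&0\leq k<s,\\k-2,&t<k\leq N.\end{cases}
\]
Line 3 finds $k=J-1$ if $1\leq J\leq s$ and $k=J+2$ if $t-1\leq J\leq N-2$. These ranges are
disjoint, since the second is empty unless $t=s+4$. At the endpoints put $M(0)=q^N$, $M(N)=p^N$,
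$w_0=w_N\equiv1$, and $L_0=L_N=1$. For $0<k<N$, with $x=k/N$ and $y=1-x$, put
\[
  M(k)=\frac{(p/x)^k(q/y)^{N-k}}{\sqrt{2\pi Nxy}},\qquad w_k=\omega_{N,k},\qquad L_k=3N^2.
\]

\begin{theorem}[Binomial]\label{thm:binomial}
  This procedure has output law $\Bin(N,p)$ for all integers $N\geq1$ and all $p\in[0,1]$. Hence
  the binomial family is 1-simple.
\end{theorem}

\begin{proof}
  Let $0<p<1$. The equality in \eqref{eq:discrete} follows from \eqref{eq:weights}. The inequality,
  for all $k\in\{0,\ldots,N\}\setminus S$, is~\cite[Lemma~15]{Greaves}. Now use
  Lemma~\ref{lem:weights} and Proposition~\ref{prop:discrete}.
\end{proof}

\section{General Extended One-Liners}
\label{sec:general}

We now remove the superfluous uniforms from an arbitrary extended one-liner. The plan is again to
make all discrete decisions first, with cubes in place of intervals. Notation from the last two
sections is not used here.

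\subsection{Tables, Cubes, and Zero Tests}

Explicit Lipschitz constants are no longer available. We replace them by compactness arguments and
store the resulting bounds in real constants. The first lemma is a version for $\mathcal F$ of a
theorem of Laczkovich and Ruzsa~\cite{LaczkovichRuzsa2000} on representing integer sequences.

\begin{lemma}[Tables]\label{lem:table}
  Every function $\Z^r\to\Z$ is the restriction of an expression.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:table}.
\end{proof}

We may therefore encode the elements of any countable set by integer \emph{labels}, and compute any
integer or rational function of finitely many labels.

A \emph{cube of level $n\geq0$} in $\R^r$ is a set $2^{-n}(i+[0,1]^r)$ with $i\in\Z^r$. For
$\theta\in\R^m$, let $Q_n(\theta)=2^{-n}(\lfloor2^n\theta\rfloor+[0,1]^m)$, with the floor taken
coordinatewise. Dyadic decompositions of a region, and of the region under a density, were used for
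exact simulation by Li and El Gamal~\cite{LiElGamal}. The next lemma selects a cube from such a
decomposition without a loop, simultaneously for all parameters.

\begin{lemma}[Cube selection]\label{lem:select}
  For each label $s$, let $C_s\subset\R^m$ be compact, and let $\mathcal G_s$ be a collection of
  relatively open subsets of $\R^r\times C_s$. Suppose that
  $G_{s,\theta}=\{x:(x,\theta)\in\bigcup\mathcal G_s\}$ has volume 1 for all $\theta\in C_s$.
  Then one expression computes, from $s$, $\theta\in C_s$, and a uniform $U$, a level $n$, a cube
  $B\subset\R^r$ of level $n$, and a new uniform independent of $(n,B)$, such that
  \begin{enumerate}
    \item[(i)] $B\times(C_s\cap Q_n(\theta))$ is contained in a member of $\mathcal G_s$;
    \item[(ii)] a uniform point of the random cube $B$ is uniformly distributed on $G_{s,\theta}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:select}.
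\end{proof}

By rescaling, the lemma also applies when the sets $G_{s,\theta}$ are subsets of full measure of a
cube determined by $s$. It then returns a subcube.

\begin{lemma}[Semicontinuous densities]\label{lem:density}
  For each label $s$, let $C_s\subset\R^m$ be compact and let $p_s:\R^r\times C_s\to[0,\infty]$ be
  lower semicontinuous, with $\int p_s(x,\theta)\,dx=1$ for all $\theta\in C_s$. Then one expression
  in $s$, $\theta\in C_s$, and $r$ uniforms generates the density $p_s(\cdot,\theta)$.
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:select} in $\R^{r+1}$ to the single relatively open set
  $\{(x,y,\theta):0<y<p_s(x,\theta)\}$. Return the first $r$ coordinates of a uniform point of the
  selected cube, using the new uniform and $r-1$ others.
\end{proof}

Call a program \emph{analytic} if it uses only constants, $+$, $\times$, reciprocals, $\exp$,
$\log$, $\sin$, $\cos$, and $\arctan$. Its domain, on which all reciprocals and logarithms are
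defined, is open, and every node is real analytic there. To detect exceptional parameters we use
a standard argument with ascending chains of ideals; compare~\cite{NovikovYakovenko1999}.

\begin{lemma}[Zero test]\label{lem:zero}
  Consider an analytic program with inputs $(u,\xi)$, where $u\in\R^k$. Let $\Delta$ be a polynomial
  in its nodes and their partial derivatives in $u$. There is an expression $\sigma(u,\xi)\geq0$,
  continuous on the domain, with the following property. If $B$ is a cube with center $u_0$ and
  $B\times\{\xi\}$ lies in the domain, then $\sigma(u_0,\xi)=0$ if and only if
  $\Delta(\cdot,\xi)$ vanishes identically on $B$.
\end{lemma}

\begin{proof}
  See Appendix~\ref{app:zero}.
\end{proof}

\subsection{The Least Number of Uniforms}

For a law $P$ on $\R^d$, let $\dim P$ be the infimum of the Hausdorff dimensions of Borel sets of
probability one.

\begin{theorem}[General families]\label{thm:general}
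  Let $\{P_\theta\}_{\theta\in\Theta}$ be a family of laws on $\R^d$ that has an extended
  one-liner, and let $D=\sup_{\theta\in\Theta}\dim P_\theta$. Then $D$ is an integer, and the least
  $k\geq1$ for which the family is $k$-simple is $\max\{1,D\}$. In particular, every $k$-simple
  family on $\R$ is 1-simple.
\end{theorem}

\begin{proof}
  Let $T(u;\theta)$, $u\in[0,1]^k$, be any extended one-liner for the family. We have
  $\sign x=\lfloor y\rfloor-\lfloor-y\rfloor$ for $y=x/(1+x^2)$. Using this, we can rewrite $T$ with
  only floors and the operations of an analytic program. With the replacements described in
  Section~\ref{sec:intro}, it is defined on all of $\R^k\times\R^m$.

  Number the floors $1,\ldots,t$ in order of evaluation, and replace the value of the $i$th floor
  by a new input $j_i$. The argument of that floor becomes an analytic program $g_i$ in
  $(u,\theta,j_1,\ldots,j_{i-1})$. The output becomes an analytic program $g$ in
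  $(u,\theta,j_1,\ldots,j_t)$.

  \medskip\noindent\emph{Step 1: fixing the floors.}
  A \emph{state of stage $i$} consists of a cube $B\subseteq[0,1]^k$, a compact set $C\subset\R^m$,
  and integers $j_1,\ldots,j_i$ that are the values of the first $i$ floors of $T$ throughout
  $B\times C$. For $i=0,\ldots,t$ we construct a countable list of such states, not depending on
  $\theta$, and an expression in $\theta$ and one uniform. The expression returns the label of a
  state with $\theta\in C$ and a new uniform independent of that label, in such a way that a uniform
  point of $B$ is uniform on $[0,1]^k$.

  At stage 0, take $B=[0,1]^k$ and $C=Q_0(\theta)$. Suppose that a state of stage $i-1$ has been
  selected. Its integers and the center $u_0$ of $B$ are available by Lemma~\ref{lem:table}. With
  these integers substituted, $g_i$ is analytic near $B\times C$, and on $B\times C$ it is the
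  argument of the $i$th floor of $T$. Let $\sigma(\theta)$ be the test of Lemma~\ref{lem:zero} for
  $|\nabla_ug_i|^2$, evaluated at $u_0$. It is continuous on $C$.

  If $\sigma(\theta)=0$, then $g_i(\cdot,\theta)$ is constant on $B$. Compute
  $j_i=\lfloor g_i(u_0,\theta)\rfloor$ and $\ell=\lceil1/(j_i+1-g_i(u_0,\theta))\rceil$. Keep $B$,
  and replace $C$ by the compact set
  \[
    \{\theta'\in C:\sigma(\theta')=0,\ j_i\leq g_i(u_0,\theta')\leq j_i+1-1/\ell\}.
  \]
  This set contains $\theta$, and we have a state of stage $i$.

  If $\sigma(\theta)>0$, compute $\ell=\lceil1/\sigma(\theta)\rceil$ and let
  $C'=\{\theta'\in C:\sigma(\theta')\geq1/\ell\}$. For every $\theta'\in C'$, the function
  $g_i(\cdot,\theta')$ is analytic and nonconstant on $B$, so it takes integer values only on a null
  set. Hence Lemma~\ref{lem:select} applies to the sets
  \[
    \{(u,\theta')\in\inte B\times C':j<g_i(u,\theta')<j+1\},\qquad j\in\Z,
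  \]
  with a label that records the old state and $\ell$. It returns $n$ and a subcube $B'$. By (i),
  the $i$th floor is constant on $B'\times(C'\cap Q_n(\theta))$, which gives the new state. By (ii),
  a uniform point of $B'$ is uniform on $B$.

  In both cases the new state is determined by a fixed number of computed integers. So the new list
  is countable, and Lemma~\ref{lem:table} supplies the new label. This completes the induction.
  At stage $t$ we have $T=g$ on $B\times C$. It remains to generate, for each state, the law of
  $g(u,\theta)$ with $u$ uniform on $B$.

  \medskip\noindent\emph{Step 2: fixing the rank.}
  Let $\Delta_r$ be the sum of the squares of the $r\times r$ minors of the Jacobian $\partial_ug$,
  with $\Delta_0=1$ and $\Delta_r=0$ for $r>\min\{k,d\}$. Let $\sigma_r(\theta)$ be the
  corresponding zero tests. Find the largest $r$ with $\sigma_r(\theta)>0$, put
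  $\ell=\lceil1/\sigma_r(\theta)\rceil$, and replace $C$ by its compact subset on which
  $\sigma_r\geq1/\ell$ and $\sigma_{r+1}=0$. For every parameter in $C$, the rank of $\partial_ug$
  is now at most $r$ on $B$, and equal to $r$ almost everywhere on $B$. If $r=0$, return
  $T(u_0;\theta)$.

  \medskip\noindent\emph{Step 3: using only $r$ uniforms.}
  Let $r\geq1$, and consider a point of $\inte B\times C$ at which $\Delta_r>0$. Split the
  coordinates as $u=(v,w)$ with $v\in\R^r$, and choose $r$ coordinates $\tilde g$ of $g$, so that
  $\partial_v\tilde g$ is invertible at this point. (If $r=k$, omit $w$ throughout.) By the inverse
  function theorem,
  \[
    H(v,w,\theta)=(\tilde g(v,w,\theta),w,\theta)
  \]
  maps an open neighborhood $O\subseteq\inte B\times\R^m$ of the point diffeomorphically onto an
  open box $X\times W\times Y$. For $\theta\in C\cap Y$, the map
  $(x,w)\mapsto g(H^{-1}(x,w,\theta))$ has rank at most $r$ and has $x$ among its coordinates.
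  Its derivative in $w$ thus vanishes, and it does not depend on $w$.

  Fix a rational $w_0\in W$, and define $\psi:O\to\R^r$ by
  $(\psi(u,\theta),w_0,\theta)=H^{-1}(\tilde g(u,\theta),w_0,\theta)$. Then
  \begin{equation}\label{eq:slice}
    T(u;\theta)=T(\psi(u,\theta),w_0;\theta)\qquad\text{for }(u,\theta)\in O,\ \theta\in C.
  \end{equation}
  The map $\Xi(v,w,\theta)=(\psi(v,w,\theta),w,\theta)$ is a diffeomorphism of $O$ onto an open
  set. Indeed, it is $H$ followed by the map that replaces $x$ by the $v$-coordinate of
  $H^{-1}(x,w_0,\theta)$, and the latter map is an injective local diffeomorphism.

  Apply Lemma~\ref{lem:select} once more, to the collection of all the sets
  $O\cap(\R^k\times C)$. It yields one of countably many pairs $(B',C')$, where
  $C'=C\cap Q_n(\theta)$. To each possible pair attach, once and for all, a neighborhood
  $O\supseteq B'\times C'$ together with its splitting, $w_0$, and $\psi$. Put
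  $O'=O\cap(\inte B'\times\R^m)$. For $\theta\in C'$ and $u$ uniform on $B'$, the vector
  $\psi(u,\theta)$ has density
  \[
    p(x,\theta)=\frac1{\operatorname{vol}B'}\int
    \1_{\{(x,w,\theta)\in\Xi(O')\}}\,\bigl|\det\partial\Xi^{-1}(x,w,\theta)\bigr|\,dw.
  \]
  The integrand is positive and continuous on an open set and zero elsewhere. It is therefore lower
  semicontinuous, and by Fatou's lemma so is $p$. Lemma~\ref{lem:density} generates a vector $V$
  with density $p(\cdot,\theta)$ from the current uniform and $r-1$ further ones. Return
  $T(V,w_0;\theta)$, which has the required law by \eqref{eq:slice}.

  The program never evaluates $\psi$ or $p$; they only determine its tables. It reads $w_0$ and the
  splitting from the label, and it has one branch for each of the finitely many ranks and
  splittings. So it is an expression, and it generates $P_\theta$.

  \medskip\noindent\emph{Step 4: counting.}
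  Fix $\theta\in\Theta$, and let $r(\theta)\leq k$ be the largest rank that occurs with positive
  probability. Given a final label of rank $r$, the output lies in a smooth image of an open subset
  of $\R^r$, or is a single point if $r=0$. There are countably many labels, so
  $\dim P_\theta\leq r(\theta)$. Given a final label of rank $r\geq1$, the $r$ output coordinates
  $\tilde g$ have a joint density, because $H$ is a diffeomorphism. If this label has positive
  probability, every Borel set of $P_\theta$-probability one has a projection onto $\R^r$ of
  positive outer measure, and so has dimension at least $r$. Hence $\dim P_\theta=r(\theta)$.

  It follows that $D$ is an integer and that $D\leq k$. As $T$ was arbitrary, this is the lower
  bound. Branches of rank greater than $D$ have probability zero for every $\theta\in\Theta$.
  Deleting them leaves an extended one-liner with $\max\{1,D\}$ uniforms.
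\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One uniform suffices for the gamma, Poisson, and binomial families, and each explicit generator
makes at most 19 draws. By Theorem~\ref{thm:general}, one uniform also suffices for the beta,
negative binomial, Student, stable, and noncentral chi-squared families, and for the multinomial
with a fixed number of cells, since all of these have extended
one-liners~\cite{Greaves,Devroye2026}. The Dirichlet family with $n\geq2$ components needs exactly
$n-1$. The theorem also shows that no expression turns one uniform into two independent ones, so
our results cannot be obtained by splitting digits.

These are statements about exact arithmetic. Every draw consumes digits of $U$, and we claim no
advantage in floating point. Our generators also rely on branching, so they do not bear on
Devroye's question about branch-free gamma generators~\cite[Remark~3]{Devroye2026}. We do not know
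whether Theorem~\ref{thm:general} remains true when only rational constants are allowed.

\appendix

\section{Lipschitz and Envelope Proofs}

\subsection{Random Weights}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
  Both $\Psi$ and $\Psi_x$ tend to $0$ as $t\downarrow0$ and to $\infty$ as $t\uparrow\pi$. So the
  weights are continuous and even, and it suffices to bound their derivatives where $0<t<\pi$.

  Put $v=1-t\cot t\geq0$. Differentiation gives $\Psi'=v^2/t$, so $\Psi\geq0$. With $t=|z|/\sqrt b$
  and $b\geq1$,
  \[
    |\omega_b'(z)|=\sqrt b\,\Psi'(t)e^{-b\Psi(t)}\leq\sqrt b\,\frac{v^2}{t}e^{-\Psi(t)}.
  \]
  For $t\leq1$ we have $t\cot t\geq\cos t\geq1-t^2/2$, and hence $v^2/t\leq1/4$. For $1\leq t<\pi$
  we have $\Psi\geq v-\pi^2/2$, and hence
  \[
    \frac{v^2}te^{-\Psi(t)}\leq v^2e^{-v}e^{\pi^2/2}\leq4e^{\pi^2/2-2}<80.
  \]

  For the binomial weight, the sine product gives $-\log\chi(t)=\sum_{n\geq1}c_nt^{2n}$ on
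  $[0,\pi)$, with all $c_n>0$ and $c_1=1/6$. Since $1-x^3-y^3=3xy$,
  \[
    \Psi_x(t)=\sum_{n\geq2}c_n(1-x^{2n+1}-y^{2n+1})t^{2n}.
  \]
  Thus $\Psi_x\geq0$ and $0\leq\Psi_x'\leq-\chi'/\chi$. From $\chi(t)=\int_0^1\cos(st)\,ds$ we get
  $|\chi'|\leq1/2$.

  Next, $\sin(\pi x)\geq\pi xy$. For $x\leq1/2$ this follows from
  $\sin(\pi x)\geq\pi x(1-\pi^2x^2/6)$, and the other case is symmetric. As $\chi$ decreases on
  $[0,\pi]$, we obtain $\chi(xt)\geq\chi(\pi x)\geq y\geq1/N$, and likewise $\chi(yt)\geq1/N$.
  Therefore $e^{-\Psi_x(t)}\leq N\chi(t)e^{\pi^2/8}$. Finally $xy\geq1/(2N)$, so with
  $t=|z|/\sqrt{Nxy}$,
  \[
    |\omega_{N,k}'(z)|\leq\sqrt{\frac N{xy}}\;\Psi_x'(t)e^{-\Psi_x(t)}
    \leq\sqrt2N\cdot\frac N2e^{\pi^2/8}<3N^2.\qedhere
  \]
\end{proof}

\subsection{Gamma Acceptance Functions}\label{app:gamma}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
  Let $a\geq1$. For $t>-1$, put $\Lambda(t)=t-t^2/2+t^3/3-\log(1+t)$. Then
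  $\Lambda'(t)=t^3/(1+t)$, so $\Lambda\geq0$. Let $E(x)=e^{-3d\Lambda(cx)}$ for $cx>-1$, and
  $E(x)=0$ otherwise. This function is continuous. From $\kappa_ag_a(0)=e^{\delta_a}\phi(0)$ and
  $9dc^2=1$ we obtain
  \[
    \alpha_a(x)=e^{\delta_a}E(x)-\frac65(e^{\delta_a}-1)\,e^{x^2/2}\Bigl(1-\frac{|x|}2\Bigr)_+.
  \]
  Since $3dc=\sqrt d$ and $3d\geq1$, for $t=cx>-1$ we have
  \[
    |E'(x)|\leq\sqrt d\,|\Lambda'(t)|e^{-\Lambda(t)}=\sqrt d\,|t|^3e^{-t+t^2/2-t^3/3}.
  \]
  For $-1<t\leq0$ this is at most $e^{11/6}\sqrt d<7\sqrt a$. For $t\geq0$ it is at most
  $\sqrt d\,t^3e^{-t^3/4}\leq4\sqrt d/e$, because $t-t^2/2+t^3/12=t\{(t-3)^2+3\}/12\geq0$.
  On $(0,2)$, the derivative of $e^{x^2/2}(1-x/2)$ is $-e^{x^2/2}(x-1)^2/2$, whose absolute value
  is at most $e^2/2<4$. By \eqref{eq:gamma-envelope}, $1<e^{\delta_a}<6/5$. So $\alpha_a$ has
  Lipschitz constant at most $\frac65\cdot7\sqrt a+\frac6{25}\cdot4<10\sqrt a$.

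  Let $0<a<1$, and write $\kappa=\kappa_{a+1}$. Concavity gives $\log(1+a)\geq a\log2\geq2a/3$, so
  \[
    \log(\sqrt{2\pi}\,\kappa)=1+a-\Bigl(a+\frac12\Bigr)\log(1+a)
    \leq1+\frac23a(1-a)\leq\frac76.
  \]
  Hence $\kappa<1.3<e/2$. For $j\geq1$ this gives $0\leq\beta_j\leq\kappa(2/e)^j<1$ and
  \[
    |\beta_j'(x)|=\Bigl(1+\frac{1-a}x\Bigr)\beta_j(x)\leq2\leq\frac2{a-a^2}.
  \]

  For $\beta_0$, fix $y\in(0,1)$ and put $x=y^{1/a}\leq y$, so that $\beta_0(y)\geq0$. The function
  $F(t)=e^{-x}-e^{-x^t}$ is convex on $[0,1]$, since
  $F''(t)=(\log x)^2x^t(1-x^t)e^{-x^t}\geq0$. As $F(0)\leq1-e^{-1}$ and $F(1)=0$,
  \[
    \beta_0(y)=\frac{\kappa F(a)}{1-a}\leq\kappa(1-e^{-1})<\frac{e-1}2<1.
  \]
  The derivatives of $e^{-y^{1/a}}$ and $e^{-y}$ both lie in $[-1/a,0]$, so
  $|\beta_0'|\leq\kappa/(a-a^2)<2/(a-a^2)$.
\end{proof}

\section{Proofs for General Families}

\subsection{Tables}\label{app:table}

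\begin{proof}[Proof of Lemma~\ref{lem:table}]
  Let $\N=\{0,1,\ldots\}$. The polynomials $2n^2+n$ and $\langle n,b\rangle=(n+b)^2+b$ are
  injections $\Z\to\N$ and $\N^2\to\N$. Composing them, and treating positive and negative parts
  separately, we reduce to a function $f:\N\to\N$.

  We first compute an upper bound for $f$. Choose integers $1\leq a_0<a_1<\cdots$ with
  $a_{i+1}\geq a_i+2$ and $a_{i+1}>f(n)$ for all $n\leq a_i$. Put $c_1=\sum_i2^{-a_i}$. If $a_i$ is
  the first term exceeding $n$, then $2^nc_1\bmod1$ lies in $[2^{n-a_i},2^{n-a_i+1})$. Thus $a_i$
  equals
  \[
    \nu(n)=n-\lfloor\log_2(2^nc_1\bmod1)\rfloor,
  \]
  and $\nu(\nu(n))=a_{i+1}>\max\{f(n),2\}$.

  Now define $F(\langle n,b\rangle)=\min\{f(n),b\}$, and $F(t)=0$ for all other $t\in\N$. For
  $t\geq2$ we have $F(t)\leq t\leq2^t-2$. So the binary expansion of
  $c_2=\sum_{t\geq2}F(t)2^{-t(t+1)/2}$ stores each $F(t)$ in its own block of $t$ digits, and no
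  block consists only of ones. Consequently
  \[
    F(t)=\lfloor2^{t(t+1)/2}c_2\rfloor\bmod2^t\quad(t\geq2),\qquad
    f(n)=F\bigl(\langle n,\nu(\nu(n))\rangle\bigr).\qedhere
  \]
\end{proof}

\subsection{Cube Selection}\label{app:select}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
  Fix $s$ and $\theta\in C_s$. Call a cube $B$ of level $n$ \emph{admissible} if
  $B\subseteq[-2^n,2^n]^r$ and (i) holds. There are finitely many such cubes at each level, they lie
  in $G_{s,\theta}$, and they depend on $\theta$ only through $\lfloor2^n\theta\rfloor$. Since
  $Q_{n+1}(\theta)\subseteq Q_n(\theta)$, the children of an admissible cube are admissible. So the
  total volume $v_n(\theta)\leq1$ of the admissible cubes of level $n$ is nondecreasing in $n$.

  We claim that $v_n\to1$ uniformly on $C_s$. Let $\epsilon>0$ and $\theta_0\in C_s$, and choose a
  compact set $K\subseteq G_{s,\theta_0}$ of volume greater than $1-\epsilon$. By the Lebesgue number
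  lemma, there is $\delta>0$ such that, for every $x\in K$, the ball in $\R^r\times C_s$ of
  sup-norm radius $\delta$ about $(x,\theta_0)$ lies in a member of $\mathcal G_s$. Take $n$ with
  $2^{-n}<\delta/2$ and $K\subset(-2^n,2^n)^r$. For all $\theta\in C_s$ within $\delta/2$ of
  $\theta_0$, every cube of level $n$ that meets $K$ is then admissible, so
  $v_n(\theta)>1-\epsilon$. Finitely many such neighborhoods cover $C_s$, which proves the claim.
  Hence there is an integer function $b$ with
  \[
    v_{b(s,\ell)}(\theta)>1-1/\ell\qquad\text{for all }\theta\in C_s\text{ and integers }\ell\geq1.
  \]

  Call an admissible cube \emph{maximal} if it has level 0 or its parent is not admissible.
  Maximal cubes have disjoint interiors, and those of level at most $n$ have total volume
  $v_n(\theta)$. So they fill $G_{s,\theta}$ up to a null set. List them by increasing level, and
  lexicographically within a level. Assign them consecutive half-open subintervals of $[0,1)$ whose
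  lengths are their volumes, and select the cube whose interval contains $U$. This gives (i)
  and~(ii). The interval of a cube of level $n$ has length $2^{-rn}$, and all earlier lengths are
  multiples of $2^{-rn}$. So $2^{rn}U\bmod1$ is uniform given the selected cube.

  It remains to make the selection without a search. Compute $n_*=b(s,\lceil1/(1-U)\rceil)$ by
  Lemma~\ref{lem:table}. Then $U<v_{n_*}(\theta)$, so the selected cube has level at most $n_*$.
  The list up to that level is determined by $s$, $n_*$, and $\lfloor2^{n_*}\theta\rfloor$, and
  the endpoints of its intervals are multiples of $2^{-rn_*}$. The selected level and cube are
  therefore functions of the integer vector
  \[
    \bigl(s,\ n_*,\ \lfloor2^{n_*}\theta\rfloor,\ \lfloor2^{rn_*}U\rfloor\bigr),
  \]
  and a second use of Lemma~\ref{lem:table} computes them.
\end{proof}

\subsection{Zero Test}\label{app:zero}

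\begin{proof}[Proof of Lemma~\ref{lem:zero}]
  Add the node $1/z$ for each node $\log z$, the node $1/(1+z^2)$ for each node $\arctan z$, and
  both $\sin z$ and $\cos z$ whenever one of them occurs. The domain is unchanged. Let
  $\mathbf z=(z_1,\ldots,z_n)$ list all nodes, including the inputs. By the chain rule and induction
  along the program, $\partial z_i/\partial u_l=R_{il}(\mathbf z)$ for fixed real polynomials
  $R_{il}$. In particular, $\Delta=F(\mathbf z)$ for a polynomial $F$.

  The derivations $\mathcal D_l=\sum_iR_{il}\,\partial/\partial X_i$ of $\R[X_1,\ldots,X_n]$ satisfy
  $\partial_{u_l}\{P(\mathbf z)\}=(\mathcal D_lP)(\mathbf z)$ for every polynomial $P$. By Hilbert's
  basis theorem, the ideal generated by $F$ and all its iterated derivatives
  $\mathcal D_{l_1}\cdots\mathcal D_{l_h}F$ is generated by finitely many of them, say
  $F_1,\ldots,F_q$. Put $\sigma=\sum_iF_i(\mathbf z)^2$. Then $\sigma(u_0,\xi)=0$ exactly when
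  $\Delta(\cdot,\xi)$ and all its derivatives vanish at $u_0$. As $\Delta(\cdot,\xi)$ is analytic
  near the cube $B$, this holds exactly when it vanishes on $B$.
\end{proof}

\end{document}
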